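# Global Solution of Fully-observed Variational Bayesian Matrix Factorization with a Row-correlated Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

With spherical Gaussian priors, the global solution of fully-observed variational Bayesian matrix factorization (VBMF) is a reweighted SVD. Nakajima, Sugiyama, Babacan and Tomioka proved this and left open the case of priors correlated over rows. In this paper, we let one factor have an arbitrary row covariance. We show that the global solution is then a reweighted eigendecomposition of a matrix found by minimizing an explicit spectral function. For the full-rank model with a common prior variance, we show that a single inequality is necessary and sufficient for the estimator to be unique for every observed matrix. Under this inequality, the minimization is strictly convex and takes polynomial time. The inequality holds whenever the row covariance has condition number at most two, and it also covers factor analysis with arbitrarily uneven noise. When it fails, and for empirical VBMF, we give a convex relaxation with an optimality certificate, and prove that the exact problem is NP-hard.

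**Keywords:** variational Bayes, matrix factorization, correlated priors, empirical Bayes, hidden convexity

## 1. Introduction

The variational Bayesian (VB) treatment of matrix factorization (MF) estimates a low-rank matrix and its rank at the same time (Bishop, 1999; Lim and Teh, 2007). Its objective, the free energy, is non-convex and is usually minimized by local search.

For spherical priors, local search is unnecessary. Building on Nakajima and Sugiyama (2011), Nakajima et al. (2013a) showed that the global VB and empirical VB solutions keep the singular vectors of the observed matrix and shrink its singular values. Nakajima et al. (2012, 2015) simplified the weights and analyzed rank recovery. Nakajima et al. (2013b) obtained a global solver for low-rank subspace clustering, again by diagonalizing the problem with the SVD of the data. Related results cover linear variational autoencoders (Lucas et al., 2019; Wang and Ziyin, 2022), coordinate ascent for Bayesian PCA (Datta et al., 2025), and variational linear networks with whitened inputs (Zhang and Randrianarisoa, 2026).

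Many applications need a prior that is correlated over the rows of a factor. Time series are one example, and uneven noise and non-whitened inputs lead to the same model. Nakajima et al. (2013a, Section 6.3.3) posed such priors as an open problem. They are still handled by local search (Luttinen and Ilin, 2009; Li and Lock, 2026). The difficulty is that the prior and the data have no common eigenbasis, so the problem does not split into scalar ones.

For the related maximum likelihood problem of heteroscedastic PCA, Gilman et al. (2022) gave a semidefinite relaxation with a certificate, and Wang et al. (2026) studied the landscape. Weighted low-rank approximation is NP-hard (Gillis and Glineur, 2011). These results do not concern the VB free energy.

We extend the theorems of Nakajima et al. (2013a) to an arbitrary row covariance for one factor. There are three advances.

1. **An exact representation.** For any covariance, number of components and prior variances, the global solutions are given by the minimizers of a spectral function of one symmetric matrix (Theorem 3). The reweighted SVD is a special case.
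2. **Convexity under a sharp condition.** Under one inequality that does not involve the data, a strictly convex program gives the whole VB posterior (Theorem 4). Otherwise, and for empirical VB, a convex relaxation can certify global optimality (Theorem 6).
3. **Matching hardness.** Removing any one hypothesis of Theorem 4 makes the problem NP-hard (Theorem 7).

Section 2 sets up the model, and Section 3 states the results. Section 4 applies them to multivariate analysis. Section 5 discusses the spherical case and what remains open, and Section 6 concludes. The proofs are in the appendices.

## 2. Formulation

This section introduces the model (Section 2.1), its VB approximation (Section 2.2), and the empirical variant (Section 2.3).

### 2.1 Probabilistic Matrix Factorization

We observe $V=BA^\top+\mathcal E\in\mathbb R^{L\times M}$, where $\mathcal E$ has independent $\mathcal N(0,\sigma^2)$ entries. The columns of $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$ have independent priors
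$$a_h\sim\mathcal N(0,c_{a_h}^2K),\qquad b_h\sim\mathcal N(0,c_{b_h}^2I_L),$$
where $K\succ0$ is given. We do not assume $L\le M$. By rescaling, we take $\sigma=c_{a_h}=1$ and denote the variance of $b_h$ by $c_h$, which is $c_{a_h}^2c_{b_h}^2/\sigma^2$ in the original units. We order the components so that $c_1\ge\dots\ge c_H$.

Let $\mathcal V$ be the column space of $V$, with dimension $n\ge1$. Let $\kappa$ be the largest eigenvalue of $K^{-1}$. For $q\ge0$, define
$$T(q)=q(qI+K^{-1})^{-1},\qquad R(q)=VT(q)V^\top,\qquad \tau(q)=\frac q{q+\kappa}.$$
Thus $\tau(q)$ is the smallest eigenvalue of $T(q)$. We regard $VV^\top$, $R(q)$ and the matrices $\Lambda$ below as symmetric operators on $\mathcal V$, extended by zero when needed. On $\mathcal V$, we have $R'(q)\succ0$, and $R(q)$ increases from $0$ to $VV^\top$. Scalar functions act on symmetric matrices through their eigenvalues.

### 2.2 Variational Bayesian Approximation

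The VB posterior minimizes the free energy
$$F(r)=\left\langle\log\frac{r(A,B)}{p(V|A,B)p(A)p(B)}\right\rangle_r$$
over all distributions $r=r_A(A)r_B(B)$. We write $F^*$ for the minimum. At a minimizer, we call $\widehat U=\langle BA^\top\rangle_r$ a *global estimator*.

The prior enters our formulas through
$$\phi_h(q)=\log\det(I+qK)+\frac q{c_h}-L\log\frac q{Lc_h}-L.$$
The function $q\phi_h'(q)=\operatorname{tr}T(q)+q/c_h-L$ is strictly increasing and has a unique zero $\underline q_h>0$. We define the *cost* of the $h$-th component, and a constant $F_0$, by
$$g_h(q)=\phi_h(\max\{q,\underline q_h\})-\phi_h(\underline q_h),\qquad 2F_0=LM\log2\pi+\|V\|_{\rm Fro}^2+\sum_h\phi_h(\underline q_h).$$
We drop the index $h$ when all $c_h$ equal $c$.

### 2.3 Empirical VB Approximation

Empirical VB (EVB) also minimizes over $c_h\ge0$, where $c_h=0$ deletes the component. For EVB, we set $\underline q=0$ and $g(q)=\log\det(I+qK)$, and omit the last sum in $F_0$.

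## 3. Theoretical Analysis

We first give a representation valid for every $K$ (Section 3.1). We then solve it by convex optimization (Sections 3.2 and 3.3), and show that our hypotheses are needed (Section 3.4). The result being extended is the following.

**Proposition 1** (Nakajima et al., 2013a, Theorem 3, in the form of Nakajima et al., 2015) *Let $K=I$ and $H\le\min(L,M)$. The global VB estimator is obtained from the rank-$H$ truncated SVD of $V$ by replacing each singular value $\gamma_h>0$ with*
$$\max\left\{0,\ \gamma_h-\frac{L+M+\sqrt{(M-L)^2+4\gamma_h^2/c_h}}{2\gamma_h}\right\}.$$

### 3.1 Equivalence between VBMF and a Spectral Problem

We begin by eliminating $r_A$. The two results of this subsection are proved in Appendix A.

**Lemma 2** *For $q_h\ge\underline q_h$ and $w_h\in\mathbb R^L$ with $W=\sum_hw_hw_h^\top\prec I$, let*
$$J(q,w)=\sum_{h=1}^H\{g_h(q_h)-w_h^\top R(q_h)w_h\}-L\log\det(I-W).$$
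*For both VB and EVB, $2(F^*-F_0)=\min J$. The global estimators are the matrices*
$$\widehat U=\sum_hw_hw_h^\top VT(q_h)\tag{1}$$
*at minimizers of $J$. It suffices to consider minimizers with $q_1\ge\dots\ge q_H$.*

Equation (1) shows that the singular vectors change. If $V=uv^\top$, a nonzero estimator is proportional to $u(T(q)v)^\top$. This is a multiple of $V$ only when $v$ is an eigenvector of $K$.

We therefore need a substitute for the SVD. For $0\preceq\Lambda\prec VV^\top$, define
$$Y=VK^{-1/2},\qquad E=VV^\top-\Lambda,\qquad N(\Lambda)=Y^\top E^{-1}Y-K^{-1}.$$
Let $\nu_1\ge\dots\ge\nu_M$ be the eigenvalues of $N(\Lambda)$, let $x_i$ be orthonormal eigenvectors, and put $z_i=E^{-1}Yx_i$. Exactly $n$ eigenvalues are nonnegative, and $z_1,\dots,z_n$ form a basis of $\mathcal V$ (Lemma 8). Let $\Pi_q$ project onto the span of the basis vectors with $\nu_h=q$, along the other basis vectors.

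Finally, let $\psi(\lambda)=\lambda-L-L\log(\lambda/L)$ for $\lambda\ge L$, and $\psi(\lambda)=0$ otherwise. Define
$$D(\Lambda)=\sum_{h\le\min(H,n)}g_h(\nu_h(\Lambda))-\operatorname{tr}\psi(\Lambda).$$

**Theorem 3** *For VB with any $c_1,\dots,c_H$, and for EVB,*
$$2(F^*-F_0)=\min\{D(\Lambda):0\preceq\Lambda\prec VV^\top,\ \operatorname{rank}\Lambda\le H\}.$$
*The global estimators are exactly the matrices*
$$\widehat U(\Lambda)=\sum_{q\in\{\nu_1,\dots,\nu_n\}}\Pi_q\,\psi'(\Lambda)\,VT(q)\tag{2}$$
*at minimizers $\Lambda$. The rank of such an estimator is the number of eigenvalues of $\Lambda$ above $L$.*

### 3.2 Global Solution for VBMF

The function $D$ contains the concave term $-\operatorname{tr}\psi$. Our main theorem says when the first term compensates for it (the proof is in Appendix B). Write
$$\mathcal D(q_0)=\{\Lambda:R(q_0)\preceq\Lambda\prec VV^\top\}.$$

**Theorem 4** *Consider VB with $c_1=\dots=c_H=c$ and $H\ge n$. Assume that*
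$$\operatorname{tr}\big(T(\underline q)^2\big)\le L\,\tau(\underline q)\big(2-\tau(\underline q)\big).\tag{3}$$

*(i) $D$ is strictly convex on $\mathcal D(\underline q)$. It has a minimizer $\widehat\Lambda$ there, and $2(F^*-F_0)=D(\widehat\Lambda)$.*

*(ii) Evaluate $\nu_h,x_h,z_h$ at $\widehat\Lambda$, and let $\theta_h=\operatorname{tr}T(\nu_h)+\nu_h/c-L\ge0$ for $h\le n$. The unique global estimator is*
$$\widehat U=\sum_{h=1}^n\theta_h\,z_hx_h^\top K^{1/2}.$$
*Up to multiplying $A$ and $B$ on the right by a common orthogonal matrix, the VB posterior is the following Gaussian. For $h\le n$, put $q_h=\nu_h$, $\widehat a_h=\sqrt{\theta_h}K^{1/2}x_h$ and $\widehat b_h=\sqrt{\theta_h}z_h$. For $h>n$, put $q_h=\underline q$ and take zero means. The columns of $A$ are independent with covariances $(q_hI+K^{-1})^{-1}$. The rows of $B$ are independent with covariance $(\operatorname{diag}(q)-\widehat B^\top\widehat B)/L$.*

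*(iii) Every local minimum of $F$ over the means and covariances of Gaussian $r_A,r_B$ is global.*

*(iv) For rational $V,K,c$, the value $F^*$ can be computed to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

*Conversely, if (3) fails, some rank-one $V$ has two different global estimators.*

Condition (3) has two simple sufficient forms.

**Corollary 5** *Condition (3) holds in each of the following cases:*

*(a) the condition number of $K$ is at most $2$;*

*(b) $L>M$ and $\kappa\le2c(L-M)^2/M$.*

*The constant $2$ in (a) cannot be increased.*

Case (b) does not restrict the condition number.

### 3.3 Certified Solution for Empirical VBMF and General Covariances

Now consider either EVB, or VB with a common variance for which (3) fails. With $\psi^{-1}$ taking values in $[L,\infty)$, define
$$\rho(q)=\psi^{-1}(g(q))/\tau(q)\qquad(q>0).\tag{4}$$
This function diverges at $0$ and $\infty$. Let $q_+$ be a minimizer, put $\gamma_*^2=\rho(q_+)$, and define $q_-$ by $\gamma_*^2\tau(q_-)=L$. In analogy with the Maxwell construction of thermodynamics, we replace $g$ with the minorant
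$$\widetilde g(q)=\begin{cases}\psi(\gamma_*^2\tau(q))&\text{if }q\le q_+,\\ g(q)&\text{otherwise.}\end{cases}$$
Let $\widetilde D$ be $D$ with this cost. The following is proved in Appendix C.

**Theorem 6** *Let $H\ge n$. Then $\widetilde D$ is convex on $\mathcal D(q_-)$ and attains its minimum there. Let $\widehat\Lambda$ be a minimizer, and let $n_0$ count the $\nu_h(\widehat\Lambda)$ in the open interval $(q_-,q_+)$. Then*
$$0\le2(F^*-F_0)-\widetilde D(\widehat\Lambda)\le n_0\max_{[q_-,q_+]}(g-\widetilde g).$$
*If $n_0=0$, Equation (2) at $\widehat\Lambda$ gives a global estimator.*

### 3.4 Hardness of the Remaining Cases

Fix a *base model*: an integer $L_0\ge1$, a rational $c_0>0$, and a rational diagonal $K_0\succ0$ that is not a multiple of the identity. Its $m$-th replica has
$$L=mL_0,\qquad K=K_0\otimes I_m,\qquad c=c_0/m.$$
Neither $g/L$ nor the validity of (3) depends on $m$. The next theorem is proved in Appendix D.

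**Theorem 7** *Fix any base model. Given $m$ and a rational $V$, it is NP-hard to compute $F^*$ to accuracy $m^{-19}$ in each of these settings:*

*(a) VB with $H=\min(L,M)$ and $c_h=c$, provided that (3) fails;*

*(b) EVB with $H=\min(L,M)$;*

*(c) VB with $c_h=c$ and $H$ part of the input;*

*(d) VB with $H=\min(L,M)$ and the $c_h$ part of the input.*

*In (a) and (b), it is also NP-hard to compute the rank of a global estimator.*

Theorems 4 and 7 thus classify every base model for full-rank VB with a common variance. The problem is polynomial if (3) holds and NP-hard otherwise. Parts (b)–(d) apply however close $K_0$ is to the identity.

## 4. Matrix Factorization for Multivariate Analysis

Two standard models have a non-spherical $K$ even when their original priors are spherical.

### 4.1 Factor Analysis

Let the rows of the data be $L$ samples of $M$ variables, with known noise variances $\sigma_j^2$ and standard Gaussian loadings. Dividing the $j$-th column by $\sigma_j$ gives our model with $K=\operatorname{diag}(\sigma_j^{-2})$. By Corollary 5(b), Theorem 4 applies to every data set when $L>M$ and
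$$\max_j\sigma_j^2\le2c(L-M)^2/M.$$
For $L=1000$, $M=50$ and $c=1$, the noise variances may be any numbers in $(0,36100]$.

### 4.2 Reduced Rank Regression

Let $y_i=BA^\top\xi_i+\varepsilon_i$, with unit noise variance and a standard Gaussian prior on $A$. Suppose that $K=\sum_i\xi_i\xi_i^\top$ is invertible. The substitution $A\mapsto K^{1/2}A$ gives our model with $V=(\sum_iy_i\xi_i^\top)K^{-1/2}$, up to a constant in $F$. Our results therefore do not need the pre-whitening used by Nakajima et al. (2013a, Section 4.2), which changes the prior on the original coefficients.

## 5. Discussion

### 5.1 Special Case: Spherical Prior

We check that the earlier solution follows from ours. Let $K=I$, so that $R(q)=\tau(q)VV^\top$. The stationarity condition (5) in Appendix A gives
$$VV^\top\sum_h\tau(q_h)w_hw_h^\top=\Lambda^\circ-LI.$$
The right-hand side is symmetric, so $VV^\top$ commutes with $\Lambda^\circ$, and hence with the matrix $\Lambda$ of Lemma 9. The eigenvalues of $\Lambda$ are then $\gamma_{\pi(h)}^2\tau(\nu_h)$ for a permutation $\pi$. Since $y\mapsto\psi(e^y)$ is convex, the identity permutation is best. Hence
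$$\min J=\sum_{h\le\min(H,n)}\min_q\{g_h(q)-\psi(\gamma_h^2\tau(q))\},$$
with equality attained by taking $w_h$ along the left singular vectors.

A retained component has weight $\gamma_h\tau(q)-L/\gamma_h$. For VB, its $q$ solves $(1+q)^2/c_h+(M-L)(1+q)=\gamma_h^2$, which gives the weight in Proposition 1. For EVB, the pruning threshold is $\gamma_*$.

### 5.2 Extensions

We have not solved the case where both factors have row-correlated priors. Theorem 7 applies to that larger class, but our convexity proof needs the prior on $B$ to be spherical. We have also assumed that $K$ and $\sigma^2$ are known.

## 6. Conclusion

A row-correlated prior destroys the SVD structure of VBMF, but the global solution still has an exact spectral description. For the full-rank model with a common variance, Condition (3) marks where the estimator is always unique and is given by a convex program. Beyond it, the problem is NP-hard, although a convex relaxation can still certify individual solutions.

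## Appendix A. Proof of Lemma 2 and Theorem 3

### A.1 Proof of Lemma 2

Let $F(r)<\infty$, $\widehat B=\langle B\rangle$ and $Q=\langle B^\top B\rangle$. Then
$$2F=LM\log2\pi+\|V\|_{\rm Fro}^2+\big\langle\operatorname{tr}(AQA^\top)-2\operatorname{tr}(V^\top\widehat BA^\top)\big\rangle+2\mathrm{KL}(r_A\|p_A)+2\mathrm{KL}(r_B\|p_B).$$
Write $Q=O\operatorname{diag}(q)O^\top$ with $O$ orthogonal and $q_1\ge\dots\ge q_H>0$. Let $\sqrt{q_h}w_h$ be the columns of $\widehat BO$.

Under the prior, the columns of $AO$ are independent $\mathcal N(0,K)$. By the Gibbs variational principle, the unique optimal $r_A$ makes them independent Gaussians with covariances $(q_hI+K^{-1})^{-1}$ and means $T(q_h)V^\top w_h/\sqrt{q_h}$. This gives (1). The terms involving $r_A$ then sum to
$$\sum_h\{\log\det(I+q_hK)-w_h^\top R(q_h)w_h\}.$$

Put $C=\operatorname{diag}(c_h)$ and $\Sigma_B=(Q-\widehat B^\top\widehat B)/L\succ0$. The Gaussian entropy bound and the concavity of $\log\det$ give
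$$2\mathrm{KL}(r_B\|p_B)\ge\operatorname{tr}(C^{-1}Q)+L\log\det C-L\log\det\Sigma_B-LH.$$
Equality holds exactly when the rows of $B$ are independent Gaussians with covariance $\Sigma_B$. Here $W\prec I$ and $\det\Sigma_B=\det(I-W)\prod_h(q_h/L)$. Also $\operatorname{tr}(C^{-1}Q)\ge\sum_hq_h/c_h$, by the trace inequality of Ruhe (1970) that Nakajima et al. (2013a) also used.

Thus $2(F-F_0)\ge J$, where for the moment the costs are $\phi_h(q_h)-\phi_h(\underline q_h)$ on all of $q_h>0$. Conversely, every $(q,w)$, sorted or not, is realized with equality by taking $O=I$.

This objective diverges at the boundary of its domain, so it has a minimizer. Any minimizer has $q_h\ge\underline q_h$, because $\phi_h$ strictly decreases below $\underline q_h$ while $R$ increases. This proves the lemma for VB.

For EVB, use $\min_{c_h}\phi_h(q)=\log\det(I+qK)$, attained at $c_h=q/L$. A deleted component corresponds to $q_h=0$, for which $w_h=0$ is the unique optimal choice. ∎

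### A.2 Two Lemmas

The matrix $N$ is a Schur complement linearization of the rational eigenvalue problem $R(q)z=\Lambda z$. Such linearizations are standard (see Su and Bai, 2011).

**Lemma 8** *Let $\Lambda\succeq0$ and $\mathcal K_q=\ker(R(q)-\Lambda)\subseteq\mathcal V$. Then $\sum_{q\ge0}\dim\mathcal K_q\le n$, with equality if and only if $\Lambda\prec VV^\top$. In that case:*

*(a) For $q\ge0$, the map $x\mapsto z=E^{-1}Yx$ is a bijection from $\ker(N-qI)$ to $\mathcal K_q$. It satisfies $\|x\|^2=z^\top R'(q)z$ and $T(q)V^\top z=qK^{1/2}x$.*

*(b) $N$ has exactly $n$ nonnegative eigenvalues. For $h\le n$, the $h$-th smallest eigenvalue of $R(q)-\Lambda$ vanishes at $q=\nu_h$.*

*(c) $z_1,\dots,z_n$ form a basis of $\mathcal V$.*

**Proof.** Each ordered eigenvalue of $R(q)-\Lambda$ is continuous, strictly increasing in $q$, and nonpositive at $0$. It therefore vanishes at most once, and does so exactly when its limit is positive. This proves the first claim.

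Since $R(q)-\Lambda=E-Y(qI+K^{-1})^{-1}Y^\top$, the map in (a) has inverse $z\mapsto(qI+K^{-1})^{-1}Y^\top z$. The two identities follow from $R'(q)=Y(qI+K^{-1})^{-2}Y^\top$ and $V^\top=K^{1/2}Y^\top$. Part (b) follows by counting.

If $x\in\operatorname{span}(x_1,\dots,x_n)$ and $Yx=0$, then $0\le x^\top Nx=-x^\top K^{-1}x$, so $x=0$. This proves (c). ∎

Put $\Lambda^\circ=L(I-W)^{-1}$ and $\mathcal S=\operatorname{span}(w_1,\dots,w_H)$. Stationarity of $J$ in $w$ means that
$$R(q_h)w_h=\Lambda^\circ w_h\quad\text{for all }h.\tag{5}$$
We also use the following identity, which can be checked one eigenvalue at a time:
$$\operatorname{tr}(\Lambda W)+L\log\det(I-W)=\operatorname{tr}\psi(\Lambda)\quad\text{when }W=\psi'(\Lambda).\tag{6}$$

**Lemma 9** *Assume (5). Then $\mathcal S\subseteq\mathcal V$. Let $\Lambda$ equal $\Lambda^\circ$ on $\mathcal S$ and zero on $\mathcal S^\perp$. Then $\Lambda\prec VV^\top$, $\psi'(\Lambda)=W$, and*
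$$J=\sum_hg_h(q_h)-\operatorname{tr}\psi(\Lambda).$$
*Moreover, $\mathcal K_q=\operatorname{span}\{w_h:q_h=q\}$ for every $q>0$.*

**Proof.** We have $\mathcal S=\Lambda^\circ\mathcal S\subseteq\mathcal V$ by (5). The identity $\psi'(\Lambda)=W$ follows from $\psi'(\lambda)=1-L/\lambda$ for $\lambda\ge L$. The value of $J$ then follows from (5) and (6).

Each nonzero $w_h$ has $q_h>0$ and lies in $\mathcal K_{q_h}$. Also $\dim\mathcal K_0=n-\dim\mathcal S$. These vectors already account for total dimension at least $n$, so Lemma 8 gives the remaining claims. ∎

### A.3 Proof of Theorem 3

*From $J$ to $D$.* Take a sorted minimizer of $J$ and the matrix $\Lambda$ of Lemma 9, which has rank at most $H$. Its positive $\nu_h$ form a sub-multiset of the $q_h$. Hence $\nu_h\le q_h$ and $D(\Lambda)\le\min J$.

*From $D$ to $J$.* Take a feasible $\Lambda$ of rank $n'$, and put $W=\psi'(\Lambda)$. Let $q_h=\max\{\nu_h,\underline q_h\}$ for $h\le\min(H,n)$, and $q_h=\underline q_h$ otherwise. For $h\le n'$, Lemma 8(b) shows that $R(q_h)-\Lambda$ has at most $h-1$ negative eigenvalues. The quadratic form of
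$$W^{1/2}(R(q_h)-\Lambda)W^{1/2}$$
is therefore nonnegative on a subspace of $\operatorname{range}\Lambda$ of dimension at least $n'-h+1$.

For $h=n',n'-1,\dots,1$, choose a unit vector $e_h$ in this subspace orthogonal to the $n'-h$ earlier choices. Put $w_h=W^{1/2}e_h$, and $w_h=0$ for $h>n'$. Then $\sum_hw_hw_h^\top=W$ and $\sum_hw_h^\top R(q_h)w_h\ge\operatorname{tr}(\Lambda W)$. By (6), $J\le D(\Lambda)$.

*The estimators.* The two minima agree, and both constructions send minimizers to minimizers. At a minimizer, in both constructions, $\Lambda=\Lambda^\circ$ on $\mathcal S$, so $w_h\in\mathcal K_{q_h}$ by (5). Hence $\Pi_qW=\sum_{h:q_h=q}w_hw_h^\top$, and (1) equals (2).

Write each $\Pi_qW$ as a sum of outer products $yy^\top$ of independent vectors $y\in\mathcal K_q$. By Lemma 8, all these $y$ are independent, and so are the vectors $T(q)V^\top y$. Thus $\operatorname{rank}\widehat U=\operatorname{rank}W$. ∎

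## Appendix B. Proof of Theorem 4 and Corollary 5

Throughout, $H\ge n$ and all components have the same cost $g$. Define
$$\Gamma_g(q)=\frac{dg}{d\tau}+\frac L\tau=\frac{(q+\kappa)^2}\kappa g'(q)+L+\frac{L\kappa}q.$$
We call $g$ *admissible from* $q_0>0$ if it is $C^1$, vanishes for $q\le q_0$, and has $\Gamma_g$ nondecreasing on $[q_0,\infty)$. Then $g'>0$ on $(q_0,\infty)$. For such a cost, $J$ is taken on the domain $q_h\ge q_0$. We write $f[a,b]=(f(a)-f(b))/(a-b)$ and $f[a,a]=f'(a)$.

### B.1 Convexity

**Lemma 10** *If $g$ is admissible from $q_0$, then $D$ is convex on $\mathcal D(q_0)$. It is strictly convex if, in addition, $g$ is smooth on $[q_0,\infty)$ and $\Gamma_g'>0$ on $(q_0,\infty)$.*

**Proof.** The function $-\psi(\lambda)-L\log\lambda$ is convex, and so is its trace. It thus suffices to treat
$$G(\Lambda)=\sum_{h\le n}g(\nu_h)+L\log\det\Lambda.$$
On $\mathcal D(q_0)$, Lemma 8(b) gives $\nu_h\ge q_0$ for $h\le n$ and $\nu_i<0$ for $i>n$. Suppose first that $g$ is smooth on $[q_0,\infty)$. For differentiation, extend it smoothly from there to $(0,\infty)$, and by zero to the negative axis. We will use only that $g'\ge0$ and $\Gamma_g$ is nondecreasing on $[q_0,\infty)$.

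*Step 1: two matrix inequalities.* Let $Z=(z_1,\dots,z_n)$. Since $z_h^\top Ez_l=x_h^\top(N+K^{-1})x_l$, we have $Z^\top EZ\preceq\operatorname{diag}(\nu_h+\kappa)$. As $Z$ is a basis matrix, inversion gives
$$E^{-1}\succeq\sum_{h\le n}\frac{z_hz_h^\top}{\nu_h+\kappa}.\tag{7}$$
The Woodbury identity applied to $-\Lambda=E-YKY^\top$ gives $\Lambda^{-1}=\sum_{i\le M}z_iz_i^\top/\nu_i-E^{-1}$. Dropping the terms with $i>n$ and using (7), we obtain
$$\Lambda^{-1}\preceq\sum_{h\le n}\beta_hz_hz_h^\top,\qquad\beta_h=\frac\kappa{\nu_h(\nu_h+\kappa)}.\tag{8}$$

*Step 2: second derivatives.* Fix a symmetric direction $\Delta$, and let $d_{ij}=z_i^\top\Delta z_j$. We have $N(\Lambda+t\Delta)=N+tN_1+t^2N_2+O(t^3)$, where
$$x_i^\top N_1x_j=d_{ij},\qquad x_i^\top N_2x_i=z_i^\top\Delta E^{-1}\Delta z_i.$$
The Daleckii–Krein formula (Bhatia, 1997, Section V.3) gives, at $t=0$,
$$\frac{d^2}{dt^2}\operatorname{tr}g(N)=\sum_{i,j\le M}g'[\nu_i,\nu_j]d_{ij}^2+2\sum_{h\le n}g'(\nu_h)\,z_h^\top\Delta E^{-1}\Delta z_h.$$
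The terms with $i>n$ or $j>n$ are nonnegative, and we drop them. We bound the last sum below by (7). By (8), the second derivative of $L\log\det\Lambda$ is
$$-L\operatorname{tr}(\Lambda^{-1}\Delta\Lambda^{-1}\Delta)\ge-L\sum_{h,l\le n}\beta_h\beta_ld_{hl}^2.$$
Adding these bounds yields
$$\frac{d^2G}{dt^2}\ge\sum_{h,l\le n}\left\{g'[\nu_h,\nu_l]+\frac{g'(\nu_h)}{\nu_l+\kappa}+\frac{g'(\nu_l)}{\nu_h+\kappa}-L\beta_h\beta_l\right\}d_{hl}^2.$$

*Step 3: the coefficients.* Put $a=\nu_h+\kappa$ and $b=\nu_l+\kappa$. The definition of $\Gamma_g$ gives
$$\kappa\,\Gamma_g[\nu_h,\nu_l]=ab\,g'[\nu_h,\nu_l]+ag'(\nu_h)+bg'(\nu_l)-\frac{L\kappa^2}{\nu_h\nu_l}.$$
The expression in braces is therefore $\kappa\Gamma_g[\nu_h,\nu_l]/(ab)\ge0$. This proves convexity.

*Step 4: strictness.* Let $\Lambda$ be an interior point of a segment in $\mathcal D(q_0)$ with direction $\Delta$, and suppose that the second derivative vanishes. Under the additional hypothesis, $d_{hl}=0$ unless $\nu_h=\nu_l=q_0$. If $\nu_h=q_0$, then $(\Lambda-R(q_0))z_h=0$. Since $\Lambda\pm t\Delta-R(q_0)\succeq0$ for small $t$, this forces $\Delta z_h=0$. Thus $Z^\top\Delta Z=0$, and $\Delta=0$.

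*Step 5: nonsmooth costs.* Extend $\Gamma_g$ as a constant to the left of $q_0$, and average it over $[q,q+\epsilon]$ with a smooth kernel. The result is smooth, nondecreasing and at least $\Gamma_g$ on $[q_0,\infty)$. The corresponding cost with value $0$ at $q_0$ has nonnegative derivative there, so Steps 1–3 apply to it. These costs converge pointwise to $g$ on $[q_0,\infty)$, and convexity passes to the limit. ∎

### B.2 Local Minimizers

**Lemma 11** *Let $g$ be admissible from $q_0$, and let $(q,w)$ be a local minimizer of $J$. Then $J(q,w)=D(\Lambda)$ for some minimizer $\Lambda$ of $D$ on $\mathcal D(q_0)$. After reordering, and for a suitable eigenbasis of $N(\Lambda)$,*
$$q_h=\nu_h,\quad w_h=\sqrt{g'(\nu_h)}\,z_h\quad(h\le n),\qquad q_h=q_0,\quad w_h=0\quad(h>n).\tag{9}$$

**Proof.** Optimality in $q_h$ shows that $q_h=q_0$ if $w_h=0$. If $w_h\ne0$, it shows that $q_h>q_0$ and
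$$g'(q_h)=w_h^\top R'(q_h)w_h.\tag{10}$$
If $q_h=q_l$ with $h\ne l$, rotating the pair $(w_h,w_l)$ leaves $J$ unchanged. Small rotations thus give local minimizers, which also satisfy (10). Differentiating in the angle gives $w_h^\top R'(q_h)w_l=0$. Together with Lemmas 9 and 8(c), this shows that the nonzero $w_h$ are linearly independent. Let $n'\le n$ be their number.

If $n'=n$, let $\Lambda=\Lambda^\circ$ on $\mathcal V$. If $n'<n$, some $w_h$ is zero because $H\ge n$. Its second-order condition gives $X:=\Lambda^\circ-R(q_0)\succeq0$ on $\mathcal V$. In this case, let
$$\Lambda=R(q_0)+X^{1/2}PX^{1/2},$$
where $P$ is the orthogonal projection onto $X^{1/2}\mathcal S$.

In both cases, $\Lambda\preceq\Lambda^\circ$, and the two agree on $\mathcal S$. Hence $\Lambda$ preserves $\mathcal S$ and is at most $L$ on its orthogonal complement. It follows that $\psi'(\Lambda)=W$ and $J=\sum_hg(q_h)-\operatorname{tr}\psi(\Lambda)$.

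Also $\dim\mathcal K_{q_0}\ge n-n'$ and $w_h\in\mathcal K_{q_h}$. By Lemma 8, $\Lambda\in\mathcal D(q_0)$, and $\nu_1,\dots,\nu_n$ consist of the $q_h$ with $w_h\neq0$ and $n-n'$ copies of $q_0$. So $J=D(\Lambda)$. Lemma 8(a), Equation (10) and the orthogonality above give (9). Finally,
$$\nabla D(\Lambda)=\sum_{h\le n}g'(\nu_h)z_hz_h^\top-\psi'(\Lambda),\tag{11}$$
which is $W-W=0$. By Lemma 10, $\Lambda$ is a minimizer. ∎

### B.3 Proof of Theorem 4

Let $\kappa_j$ be the eigenvalues of $K^{-1}$. For the VB cost and $q\ge\underline q$,
$$\kappa\Gamma_g(q)=\sum_j\frac{(q+\kappa)^2}{q+\kappa_j}+\frac{(q+\kappa)^2}c-L(q+\kappa).$$
This is strictly convex in $q$. Using $\sum_j(\underline q+\kappa_j)^{-1}+1/c=L/\underline q$, its right derivative at $\underline q$ satisfies
$$\kappa\,\tau(\underline q)^2\,\Gamma_g'(\underline q)=L\tau(\underline q)(2-\tau(\underline q))-\operatorname{tr}\big(T(\underline q)^2\big).\tag{12}$$
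So (3) implies that $\Gamma_g'>0$ on $(\underline q,\infty)$.

*Parts (i) and (ii).* Lemmas 2, 10 and 11 give (i). For (ii), insert (9) into the posterior of Appendix A.1, and use $\theta_h=\nu_hg'(\nu_h)$ and Lemma 8(a). A change of eigenbasis multiplies both factors by a common orthogonal matrix.

*Part (iii).* With one factor fixed, $F$ is strictly convex in the mean and covariance of the other. At a local minimum, each factor is therefore optimal given the other. In particular, the rows of $B$ are independent with a common covariance. Since $C=cI$, a common rotation preserves $F$, so we may take $Q$ diagonal.

The distribution then belongs to the continuous family indexed by $(q,w)$ in Appendix A.1, on which $2(F-F_0)=J$. Local optimality gives $q_h\ge\underline q$ as before, and Lemma 11 applies.

*Part (iv).* By (10), $\|w_h\|<1$ and $qR'(q)\preceq VV^\top$, every minimizer satisfies
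$$q_h\le\bar q:=c(L+\|V\|_{\rm Fro}^2).\tag{13}$$
We may thus restrict $\Lambda$ to $R(\underline q)\preceq\Lambda\preceq R(\bar q)$. Also $L/(\operatorname{tr}K+1/c)\le\underline q<cL$.

Let $b$ be the input length. The eigenvalues of $K$ and the nonzero singular values of $V$ lie between $2^{-\mathrm{poly}(b)}$ and $2^{\mathrm{poly}(b)}$. So do the eigenvalues of $R(\underline q)$, $R(\bar q)-R(\underline q)$ and $VV^\top-R(\bar q)$. The restricted set therefore lies between two balls about its midpoint with radii in this range. By (11), $D$ is $2^{\mathrm{poly}(b)}$-Lipschitz on it. Approximate membership and values of $D$ are computable in polynomial time by symmetric eigenvalue computations.

A linear function can be minimized to accuracy $\epsilon$, in time polynomial in the encoding length and $\log(1/\epsilon)$, over a convex body with a weak membership oracle and known inner and outer balls (Grötschel et al., 1988, Section 4.3). Applying this to the truncated epigraph of $D$ proves (iv).

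*The converse.* Suppose that (3) fails, and put $\gamma^2=\Gamma_g(\underline q)=L/\tau(\underline q)$. The function $g-\psi(\gamma^2\tau)$ vanishes at $\underline q$. Just to the right, its derivative in $\tau$ is $\Gamma_g-\gamma^2$, which is negative by (12). Thus the function $\rho$ of (4) takes values below $\gamma^2=\min_{q\le\underline q}\rho(q)$. All minimizers of $\rho$ therefore exceed $\underline q$.

Take $V=\gamma_*uv^\top$, with unit vectors $u,v$ and $K^{-1}v=\kappa v$. Then $D(R(q))=g(q)-\psi(\gamma_*^2\tau(q))\ge0$, with equality at $q=0$ and $q=q_+$. By Theorem 3, these give global estimators of ranks zero and one. ∎

### B.4 Proof of Corollary 5

Write $q=\underline q$ and $\tau=\tau(q)$, and let $\tau_j$ be the eigenvalues of $T(q)$. Recall that $\sum_j\tau_j+q/c=L$.

In case (a), $1-\tau_j\ge(1+2q/\kappa)^{-1}\ge(1-\tau)^2$. Hence $\tau_j\le\tau(2-\tau)$, and (3) follows from $\sum_j\tau_j<L$.

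In case (b), $q\ge c(L-M)$. Hence $(1-\tau)^{-2}\ge1+2q/\kappa\ge L/(L-M)$. This gives $L\tau(2-\tau)\ge M\ge\sum_j\tau_j^2$.

For sharpness, let $L=c=1$ and $K=\operatorname{diag}(1,k,\dots,k)$ with $k>2$. As $M\to\infty$, we have $q\sim1/(kM)$. The two sides of (3) are asymptotic to $1/M$ and $2/(kM)$, so (3) fails for large $M$. ∎

## Appendix C. Proof of Theorem 6

We have $q_+>\underline q$. This was shown above for VB, and is immediate for EVB. Hence $g(q_+)>0$ and $0<q_-<q_+$. Also $q_->\underline q$, since $\gamma_*^2\tau(\underline q)<L$.

The function $g-\psi(\gamma_*^2\tau)$ is nonnegative and vanishes at $q_+$. Therefore $\widetilde g\le g$, the cost $\widetilde g$ is $C^1$, and
$$\Gamma_g(q_+)=\gamma_*^2,\qquad\Gamma_g'(q_+)\ge0.$$
The function $\Gamma_g$ is convex on $(\underline q,\infty)$. For VB this was shown in Appendix B.3. For EVB, it follows from
$$\Gamma_g(q)=\frac1\kappa\sum_j\frac{(q+\kappa)^2}{q+\kappa_j}+L+\frac{L\kappa}q.$$
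So $\Gamma_{\widetilde g}$ is constant on $[q_-,q_+]$ and nondecreasing afterwards, and $\widetilde g$ is admissible from $q_-$.

Let $\widetilde J$ be $J$ with this cost. It attains its minimum, so Lemmas 10 and 11 give the convexity of $\widetilde D$ and $\min\widetilde J=\min_{\mathcal D(q_-)}\widetilde D$. Raising each $q_h$ to $\max\{q_h,q_-\}$ shows that $\min\widetilde J\le\min J$. This is the lower bound.

Apply the construction "from $D$ to $J$" of Appendix A.3 to $\widehat\Lambda$, with cost $\widetilde g$. It gives a minimizer of $\widetilde J$ with $q_h=\nu_h$ for $h\le n$ and $q_h=q_-$ otherwise. As shown there, its estimator is (2).

Components with $q_h=q_-$ have $w_h=0$ by Lemma 11. Reset them to $q_h=\underline q$, where the true cost is zero. The true objective $J$ now exceeds $\widetilde D(\widehat\Lambda)$ by the sum of $(g-\widetilde g)(\nu_h)$ over $\nu_h\in(q_-,q_+)$. The remaining claims follow. ∎

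## Appendix D. Proof of Theorem 7

We reduce from computing the independence number $\alpha$ of a graph on $m$ vertices, which is NP-hard (Karp, 1972). Non-adjacency is encoded by orthogonality, as in Lovász (1979). Implied constants depend only on the base model, and we may assume that $m$ is large.

We first treat (a)–(c). In case (c), take $H\le m$ and replace $g$ with $g+L$, which adds a constant to $J$.

### D.1 A Tangent Line

Let $k<k'$ be the extreme eigenvalues of $K_0$, so that $\tau(q)=kq/(1+kq)$. The variable
$$s=\frac{k'(1+kq)}{k(1+k'q)}$$
parametrizes $q\in(0,\infty)$ by the bounded interval $(1,k'/k)$. The eigenvalue of $T(q)$ belonging to $k'$ is $s\tau$.

Let $f(s)=\rho(q)/L$. This function is independent of $m$, is continuous, diverges at both ends, and is analytic where $q>\underline q$. All its minimizers lie in that region. For (a) this was shown in Appendix B.3, and for (b) it is immediate. For (c), $\rho$ is $C^1$ with negative derivative on $(0,\underline q]$.

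**Lemma 12** *There are a rational $s_*$ with $q(s_*)>\underline q$, and constants $a,b,\mu,\mu_0>0$, such that $\omega(s)=f(s)-a-bs$ satisfies*
$$\omega(s)\ge\mu_0(s-s_*)^2\ \text{ everywhere},\qquad\omega(s)=\mu(s-s_*)^2+O(|s-s_*|^3)\ \text{ near }s_*.$$

**Proof.** For small $b>0$, the minimum of $f(s)-bs$ is positive and is attained only in the analytic region. This minimum is concave in $b$, and the minimizer is unique wherever it is differentiable. By Sard's theorem, almost every $b$ is a regular value of $f'$. We can thus choose $b$ with a unique minimizer $\bar s$ satisfying $f''(\bar s)>0$.

On a neighborhood of $\bar s$, $f$ is strongly convex. Outside it, $f$ exceeds its tangent at $\bar s$ by a positive constant. Since the interval is bounded, the same holds for the tangent at any nearby point. Take a nearby rational point as $s_*$. ∎

The constants $a,b,\mu$ are determined by $f,f',f''$ at $s_*$. They involve only algebraic numbers, logarithms and $\psi^{-1}$, and can be computed in time polynomial in the number of digits.

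### D.2 The Instance

Let $\mathsf A$ be the adjacency matrix, and let $u_1,\dots,u_m$ be the columns of $P=(I+\mathsf A/(2m))^{1/2}$. These are unit vectors. Their inner products are $1/(2m)$ for adjacent vertices and zero for other distinct pairs. Put
$$\Xi=P\operatorname{diag}(1/m,2/m,\dots,1)P^{-1},\qquad\delta=m^{-5},\qquad\eta=m^{-7}.$$
The matrices $P$, $P^{-1}$ and $\Xi$ have norm at most $2$. Hence
$$S_0=aI-\mu\eta s_*(\Xi+\Xi^\top)+\mu\eta^2(\delta I-\Xi^\top\Xi),\qquad S_1=bI+\mu\eta(\Xi+\Xi^\top)$$
are positive definite.

Let $V$ be zero except in two blocks of its first $m$ rows. Place $(LS_0)^{1/2}$ in a column block with prior eigenvalue $k$, and $(LS_1)^{1/2}$ in one with eigenvalue $k'$. Round these entries to accuracy $m^{-30}$. This takes polynomial time. Then $\mathcal V=\mathbb R^m$, and $R(q)/(L\tau)=S_0+sS_1+O(\eta^3)$ uniformly in $q>0$.

Write $y=(s-s_*)/\eta$. For a unit vector $u\in\mathcal V$, expansion gives
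$$\zeta:=f(s)-\frac{u^\top R(q)u}{L\tau}=\omega(s)+\mu\eta^2\big(\|(yI-\Xi)u\|^2-y^2-\delta\big)+O(\eta^3).\tag{14}$$
When $y=O(1)$, Lemma 12 reduces this to
$$\zeta=\mu\eta^2\big(\|(yI-\Xi)u\|^2-\delta+O(\eta)\big).\tag{15}$$

### D.3 The Free Energy of the Instance

By Lemma 9, we may assume that $w_h\in\mathcal V$. Let $\Omega=I_H-(w_h^\top w_l)_{h,l}\succ0$, so that $\det\Omega=\det(I-W)$. Then
$$\frac JL=\sum_he_h+\log\frac{\prod_h\Omega_{hh}}{\det\Omega},\qquad e_h=\frac{g(q_h)-w_h^\top R(q_h)w_h}L-\log(1-\|w_h\|^2).\tag{16}$$
Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. The logarithmic ratio in (16) is therefore nonnegative, and at least $(w_h^\top w_l)^2$ for any $h\ne l$.

For a component with $q>0$ and $w=\sqrt t\,u\neq0$, put $\lambda=\tau f(s)$ and $\ell(v)=v-1-\log v\ge0$. Since $g/L=\ell(\lambda)$,
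$$e=\ell\big(\lambda(1-t)\big)+t\tau\zeta.\tag{17}$$
Let $\tau_*$ and $\lambda_*>1$ be the values at $s_*$. Put $t_*=1-1/\lambda_*$ and $\varepsilon=t_*\tau_*\mu\eta^2\delta=\Theta(m^{-19})$.

*Lower bound.* Call a component *profitable* if $w\ne0$ and $e\le0$. Such a component has $q>0$, and $\zeta\le0$ by (17). Equation (14) and Lemma 12 give $\mu_0y^2\le\mu(4|y|+\delta)+O(\eta)$, so $y=O(1)$. Equations (15) and (17) now give $\ell(\lambda(1-t))=O(\eta^2)$, and hence
$$t=t_*+O(\eta),\qquad e\ge-\varepsilon(1+O(m^{-2})),\qquad\|(yI-\Xi)u\|=O(\sqrt\delta).$$
The eigenvalues of $\Xi$ are $1/m$ apart. Expanding $u$ in the basis $(u_j)$ therefore gives
$$u=\pm u_j+O(m\sqrt\delta)=\pm u_j+O(m^{-3/2})$$
for some vertex $j$, which we call the label of the component.

If two profitable components have equal or adjacent labels, then $(w_h^\top w_l)^2\ge t_*^2/(5m^2)$. Since $\sum_he_h\ge-2H\varepsilon$ and $H=O(m)$, this forces $J>0$. Consequently, whenever $J\le0$, the number $n_1$ of profitable components satisfies
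$$n_1\le\alpha,\qquad J/L\ge-\varepsilon(n_1+O(1/m)).\tag{18}$$

*Upper bound.* For each vertex $j$ of an independent set, take a component with $u=u_j$, $y=j/m$ and $t=1-1/\lambda$. These vectors are orthogonal, so the logarithmic ratio in (16) vanishes. By (15) and (17), each component contributes $-\varepsilon(1+O(m^{-2}))$.

*Cases (a) and (b).* Here $H\ge m$, and unused components cost nothing. Thus
$$\min J=-L\varepsilon(\alpha+O(1/m)).$$
Since $L\varepsilon=\Theta(m^{-18})$ and $F_0$ is explicit, knowing $F^*$ to accuracy $m^{-19}$ determines $\alpha$.

By Fischer's inequality, resetting a component to $(\underline q,0)$ lowers $J/L$ by at least $e_h$. At a minimizer, every nonzero $w_h$ is therefore profitable, and (18) gives $n_1=\alpha$. After normalization, these vectors are within $O(m^{-3/2})$ of at most $m$ orthonormal vectors, so they are linearly independent. By Appendix A.3, every global estimator has rank $\alpha$.

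*Case (c).* If $\alpha\ge H$, then $\min J\le-L\varepsilon(H-O(1/m))$. Otherwise, (18) gives $\min J\ge-L\varepsilon(H-1+O(1/m))$. The stated accuracy distinguishes these cases.

*Case (d).* Take an instance of (c), and add components up to $\min(L,M)$ with rational variances
$$c_h<\frac L{k'\|V\|_{\rm Fro}^2(L+\|V\|_{\rm Fro}^2)}.$$
The bound (13) holds for each component with its own $c_h$. At a minimizer, the added components thus have $R(q_h)\prec LI\preceq\Lambda^\circ$, and (5) forces $w_h=0$. So $\min J$ is unchanged. ∎
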